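\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\cal X}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tL}{\widetilde{\Lambda}}

\title{Uniform level of paired sample spatial sign and signed-rank tests in $L_p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The spatial sign and signed-rank tests of Chakraborty and Chaudhuri for paired data in a Banach space take their critical values from a Gaussian distribution with an estimated covariance. This is justified by limit theorems for a fixed distribution of the differences. We ask whether the nominal level is also attained uniformly over all symmetric nonatomic distributions, as it is on the real line. For data in $L_p[0,1]$, $1<p<\infty$, and any level $\alpha<1/2$, we show that the worst case size of either test converges to $\alpha$ if and only if $p=2$ or $6/5<p\le 3/2$. For these $p$, no condition on moments, dimension or covariance is needed. For $p>2$, the worst case size tends to one. For the remaining $p$, it stays above $\alpha$, although the excess in our examples is small at the usual levels. We also construct norms on $\ell_2$, arbitrarily close to the Hilbert norm, for which the null limit theorems hold and the worst case sizes of both tests nevertheless tend to one.
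\end{abstract}

\section{Introduction}

The univariate sign and signed-rank tests are distribution free when the paired differences have a symmetric continuous distribution. So, the error in using a normal critical value is the same for all such distributions, and it vanishes as the sample size grows. The spatial versions of these tests in $\mathbb{R}^d$, studied by \citet{MO95} and \citet{MOT97}, are distribution free only conditionally. \citet{CC14} extended them to smooth Banach spaces. They proved that both statistics are asymptotically Gaussian under conditions on the dual space, which hold for $L_p$ with $1<p\le2$, and deduced that the asymptotic sizes equal the nominal level. They proposed to obtain the critical values from the Gaussian limit with an estimated covariance. Their result concerns one distribution at a time, and so it does not provide a sample size beyond which the level can be trusted throughout the null hypothesis.

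Several authors have studied the uniformity of related approximations. \citet{GZ91} characterized uniform central limit theorems in the bounded Lipschitz metric. Such theorems do not control the size of a test, because the norm of the Gaussian limit can be arbitrarily concentrated. For Euclidean norms, \citet{Pin94} compared the tails of Hotelling's statistic under symmetry with chi-square tails, and \citet{WX22} justified a randomization test based on a quadratic form under arbitrary covariances. \citet{ZF26} studied a wild bootstrap for a quadratic form in spatial signs under elliptical distributions. \citet{CD26} obtained bootstrap bounds for Hilbert norms of $U$-statistics, which depend on the spectrum of the covariance. \citet{GF20} considered the bootstrap for $\ell_p$ statistics under conditions linking the covariance, the dimension and the sample size. These bootstrap results show that two distributions are close. Over the whole null hypothesis of symmetry, the distributions of the statistic and of its Gaussian substitute need not be close, and the question is whether the error always has the safe sign.

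In this paper, we answer this question in all the spaces $L_p[0,1]$, $1<p<\infty$. At any level below $1/2$, the worst case size of either test converges to the nominal level exactly when
\[
p=2\qquad\mbox{or}\qquad 6/5<p\le 3/2 .
\]
Thus, the admissible exponents do not form an interval, and the Hilbert space is isolated among them. The two end points have different origins. The point $3/2$ comes from the convexity of the second derivative of $|u|^q$, where $q$ is the conjugate exponent. This property underlies the moment comparisons of \citet{Whi60} and \citet{Eat70}. The point $6/5$ is where a bounded number of observations become able to dominate the fluctuations of the statistic. We also show that an arbitrarily small change of the Hilbert norm can drive the worst case sizes to one. Hence, no assumption that is invariant under isomorphisms and holds in $\ell_2$, such as type $2$, can make the result of \citet{CC14} uniform.

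\section{The tests and their worst case sizes}\label{sec2}

Let $\X$ be a separable smooth Banach space. The spatial sign $\bS_{\bx}\in\X^*$ of $\bx\ne{\bf 0}$ is the unique functional of norm one with $\bS_{\bx}(\bx)=\|\bx\|$, and $\bS_{\bf 0}={\bf 0}$. Let $\bW_1,\ldots,\bW_n$, $n\ge3$, be the paired differences. We treat the two tests together by putting
\begin{align*}
\iota=1,\quad &\bR_i=\bS_{\bW_i} &&\mbox{for the sign test},\\
\iota=2,\quad &\bR_i=(n-1)^{-1}\textstyle\sum_{j\ne i}\bS_{\bW_i+\bW_j} &&\mbox{for the signed-rank test}.
\end{align*}
The statistic of \citet{CC14} is the average $\overline{\bR}$, and their estimate of the covariance of $n^{1/2}\overline{\bR}$ is $\iota^2(n-1)^{-1}\sum_i(\bR_i-\overline{\bR})\otimes(\bR_i-\overline{\bR})$. Throughout, $g=(g_1,\ldots,g_n)$ is a standard Gaussian vector independent of the data, and $\eps=(\eps_1,\ldots,\eps_n)$ is a vector of independent Rademacher signs. Also, $Z,Z_1,Z_2$ are independent $N(0,1)$ variables with distribution function $\Phi$. After rescaling, the tests take the following form.

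\begin{definition}
Let
\[
\bT=\iota^{-1}\sum_{i}\bR_i,\qquad \bG=\Big(\frac{n}{n-1}\Big)^{1/2}\sum_i g_i(\bR_i-\overline{\bR}).
\]
The test of nominal level $\alpha$ rejects when $\|\bT\|$ exceeds the conditional $(1-\alpha)$ quantile of $\|\bG\|$ given the data. Its worst case size $\alpha_n(\X)$ is the supremum of the rejection probability over i.i.d. samples from nonatomic distributions on $\X$ that are symmetric about zero.
\end{definition}

Quantiles are always lower quantiles. For a distribution on a line, we get the classical tests with consistent variance estimates. So, $\liminf_n\alpha_n(\X)\ge\alpha$ in every nonzero space. When $\X$ is an $L_p$ space, we write $q=p/(p-1)$, so that $\X^*=L_q$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the data.

\subsection{Conditional distributions of the statistics}

Independent symmetric observations can be written as $\bW_i=\eps_i\bw_i$ with $\eps$ independent of the $\bw_i$'s. Given the $\bw_i$'s, both statistics are linear in $\eps$. For the signed-rank statistic in $\mathbb{R}^d$, this is the familiar representation by spatial signed ranks (see \citet{MO95}).

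\begin{lemma}\label{lem1}
Let $\X$ be an $L_p$ space, $1<p<\infty$, and let $\bw_1,\ldots,\bw_n$ be fixed and nonzero. There are $\bv_i,\bu_{ij}\in\X^*$ with $\|\bv_i\|\le1$, $\|\bu_{ij}\|\le4$ and $\sum_i\|\bv_i\|^q\ge cn$, where $c$ depends only on $p$, such that $\bT=\sum_i\eps_i\bv_i$. Further, given $\eps$, $\bG$ is distributed as
\begin{equation}\label{eqG}
\Big(\frac{n}{n-1}\Big)^{1/2}\Big(1-\frac{\iota}{n}\Big)\Big\{\sum_ig_i\bv_i+\frac1{n-\iota}\sum_{i\ne j}g_i\eps_i\eps_j\bu_{ij}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
For the sign test, take $\bv_i=\bS_{\bw_i}$ and $\bu_{ij}=-\bv_j$. For the signed-rank test, put $\bQ_{ij}=(\bS_{\bw_i+\bw_j}+\bS_{\bw_i-\bw_j})/2$. Since $\bS$ is odd, $\bS_{\bW_i+\bW_j}=\eps_i\bQ_{ij}+\eps_j\bQ_{ji}$. Take $\bv_i=(n-1)^{-1}\sum_{j\ne i}\bQ_{ij}$ and $\bu_{ij}=n(n-1)^{-1}\bQ_{ji}-2\bv_j$. In both cases, $\bT=\sum_i\eps_i\bv_i$ and
\[
\bR_i-\overline{\bR}=(1-\iota/n)\eps_i\bv_i+n^{-1}\textstyle\sum_{j\ne i}\eps_j\bu_{ij}.
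\]
Replacing $g_i$ by $\eps_ig_i$ gives \eqref{eqG}.

It remains to bound $\sum_i\|\bv_i\|^q$ from below for the signed-rank test. Put $\bx=\bw_j+\bw_i$ and $\by=\bw_j-\bw_i$. If one of these is zero, then $\bQ_{ij}(\bw_i)=\|\bw_i\|/2$. Otherwise, with $\hat\bx=\bx/\|\bx\|$ and $\hat\by=\by/\|\by\|$,
\[
4\bQ_{ij}(\bw_i)=\|\bx\|\{1-\bS_{\by}(\hat\bx)\}+\|\by\|\{1-\bS_{\bx}(\hat\by)\}\ge0 .
\]
Suppose that $\|\bw_j\|\le\|\bw_i\|$, i.e., $\|\bx+\by\|\le\|\bx-\by\|$. Let $\eta=\|\hat\bx-\hat\by\|$. If, say, $\|\by\|\le\|\bx\|$, then $\|\bx+\by\|\ge\|\bx\|+(1-\eta)\|\by\|$ and $\|\bx-\by\|\le\|\bx\|-(1-\eta)\|\by\|$. So, $\eta\ge1$, and uniform convexity gives $\|\hat\bx+\hat\by\|\le2-c$. Both terms in braces are then at least $c$, and $\bQ_{ij}(\bw_i)\ge c\|\bw_i\|/2$. Hence, $\|\bv_i\|$ is bounded away from zero for the $\lfloor n/2\rfloor$ indices with the largest $\|\bw_i\|$.
\end{proof}

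\section{Spaces in which the level is attained uniformly}\label{sec3}

In this section, $q=2$ or $3\le q<6$, and $f(u)=|u|^q$. The function $f''$ is convex, and
\begin{equation}\label{eqf}
|f''(u+v)-f''(u)|\le C|v|(1+|u|+|v|)^3 .
\end{equation}
We write $\kappa=Ef''(Z)$. The symbols $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ denote the Euclidean, operator and Hilbert--Schmidt norms. For a random variable, $\|\cdot\|_r$ is its $L_r$ norm.

\subsection{Comparison of Rademacher and Gaussian sums}

Let $\mu$ be a probability measure, and let $t\mapsto a(t)$ be a measurable map into the unit sphere of $\mathbb{R}^n$. Both may depend on $n$. All integrals are with respect to $\mu$ unless stated otherwise. For $x\in\mathbb{R}^n$, put $Y(t)=\langle a(t),x\rangle$ and
\[
N(x)=\int f(Y),\qquad H(x)=\nabla^2N(x)=\int aa^\top f''(Y),\qquad A=\int aa^\top .
\]
Three numbers govern the behaviour of $N$. The first is $s=\|A\|_{HS}$, which lies in $[n^{-1/2},1]$ since $A$ has trace one. The second is an upper bound $m$ for $\max_iA_{ii}$. The third is $\beta=\int b$, where $b=\sum_ia_i^4$. For $q=2$, we put $\beta=0$ instead. This is harmless, because the error terms bounded by $\beta$ below come from increments of $f''$, which is then constant. We shall see that $s$ measures the fluctuations of $N$, $m$ the influence of one coordinate, and $\beta$ the difference $EN(g)-EN(\eps)$.

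Let $K(t,t')=\langle a(t),a(t')\rangle$, so that $s^2=\iint K^2$. For a function $\theta$ and a random function $w$, the Cauchy--Schwarz and Minkowski inequalities give
\begin{gather}
\Big|\int a\theta\Big|^2\le s\int\theta^2,\qquad \Big(\int a_i\theta\Big)^2\le A_{ii}\int\theta^2,\label{eqCS}\\
\bigg\|\,\Big\|\int aa^\top w\Big\|_{HS}\bigg\|_r\le s\,\sup_t\|w(t)\|_r,\qquad r\ge2.\label{eqHS}
\end{gather}
For \eqref{eqHS}, note that the squared Hilbert--Schmidt norm is $\iint K(t,t')^2w(t)w(t')$. Note also that $\sum_iA_{ii}^2\le s^2$.

Call a random vector $x$ \emph{mixed} if its coordinates are independent and each is either standard Gaussian or Rademacher. Every moment of $Y(t)$ is then bounded uniformly in $t$, $n$ and the types of the coordinates. Let $D_jU=\partial_jU$ for a Gaussian coordinate and $D_jU=(U|_{x_j=1}-U|_{x_j=-1})/2$ for a Rademacher coordinate. The Poincar\'e inequality for product measures gives
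\begin{equation}\label{eqP}
\Var(U)\le E|DU|^2,\qquad\mbox{and}\qquad EU^4\le CE|DU|^4\ \mbox{ if } EU=0 .
\end{equation}
The second inequality follows by applying the first to $U$ and to $U^2$, since $E|D(U^2)|^2\le4E(U^2|DU|^2)$.

\begin{lemma}\label{lem2}
The following hold uniformly over mixed vectors $x$.\\
(a) $E|\nabla N|^2$ and $\Var(N)$ are at most $Cs(s+\beta)$. If $x=g$, they are at most $Cs^2$.\\
(b) If $\beta=O(s)$ and $m=o(s)$, then $\sum_iE(\partial_iN)^4=o(s^4)$ and $\sum_iE(H_{ii}-\kappa A_{ii})^2=o(s^2)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eqf}, $D_j\partial_iN=H_{ij}+r_{ij}$, where $r_{ij}=\int a_i\theta_j$ and $|\theta_j|\le Ca_j^2(1+|Y|)^3$. Here, $\theta_j=0$ for a Gaussian coordinate. Let $\Theta=\sum_j\int\theta_j^2$. Then $\|\Theta\|_2\le C\beta$, and by \eqref{eqCS},
\[
\textstyle\sum_{i,j}r_{ij}^2\le s\Theta,\qquad \max_i\sum_jr_{ij}^2\le m\Theta .
\]
Since $\nabla N$ is odd, it has mean zero. So, \eqref{eqP} and \eqref{eqHS} give $E|\nabla N|^2\le Cs^2+2sE\Theta$. Also, $\|D_jN-\partial_jN\|_2\le CA_{jj}$, and \eqref{eqP} yields the bound for the variance.

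(b) As $H$ is nonnegative definite, $\sum_jH_{ij}^2\le H_{ii}\|H\|_{op}$. Hence, by \eqref{eqP},
\[
\sum_iE(\partial_iN)^4\le CE\Big(\max_iH_{ii}\,\|H\|_{HS}^3+ms\Theta^2\Big).
\]
We have $E\max_iH_{ii}^4\le C\sum_iA_{ii}^4\le Cm^2s^2$. By H\"older's inequality and \eqref{eqHS}, the right side above is at most $C\{(ms)^{1/2}s^3+ms\beta^2\}=o(s^4)$.

The second assertion is trivial for $q=2$. Let $q\ge3$. Given $\eta>0$, choose a smooth $h$ of compact support with $|f''(u)-h(u)|\le\eta(1+u^6)$. Put $U_i=\int a_i^2\{h(Y)-Eh(Z)\}$. Then $\|H_{ii}-\kappa A_{ii}-U_i\|_2\le C\eta A_{ii}$, and so it is enough to show that $\sum_iEU_i^2=o(s^2)$ for fixed $h$. Lindeberg's replacement argument gives $|Eh(Y)-Eh(Z)|\le C_h\sum_j|a_j|^3\le C_hb^{1/2}$. Thus, $\sum_i(EU_i)^2\le C_hm\beta$.

Next, $D_jU_i=\int a_i^2a_jh'(Y)+O(\int a_i^2a_j^2)$. With $K_2(t,t')=\sum_ia_i(t)^2a_i(t')^2$, \eqref{eqP} gives
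\[
\sum_i\Var(U_i)\le C_h\iint(K_2|K|+K_2^2).
\]
Now, $K_2(t,t')\le b(t)^{1/2}$, $\iint K_2=\sum_iA_{ii}^2\le s^2$ and $\iint K_2(t,t')b(t)\le m\beta$. So, $\iint K_2^2\le s(m\beta)^{1/2}=o(s^2)$. Since $\iint K^2=s^2$, the proof is complete.
\end{proof}

The variable $N(g)$ contains a term in the $g_i^2$'s that has no counterpart in $N(\eps)$, and it need not be negligible. We remove it by defining
\[
N_0(x)=\frac\kappa2\sum_iA_{ii}(x_i^2-1),\qquad \Lambda(x)=\frac{N(x)-EN(g)}{s},\qquad \tL(x)=\Lambda(x)-\frac{N_0(x)}{s}.
\]
Note that $\tL(\eps)=\Lambda(\eps)$. The next lemma is a one-sided invariance principle.

\begin{lemma}\label{lem3}
Let $\beta=O(s)$ and $m=o(s)$. If $\varphi$ is bounded and nondecreasing with three bounded derivatives, then $E\varphi\{\Lambda(\eps)\}\le E\varphi\{\tL(g)\}+o(1)$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $x$ have i.i.d. coordinates, each of which is Gaussian with probability $u$ and Rademacher otherwise. Lemma \ref{lem2} holds for $x$ uniformly in $u$, by conditioning on the types. Let $x^i$ be $x$ with its $i$th coordinate replaced by zero, and let $e_i$ be the $i$th unit vector. With $Z$ and a Rademacher sign $\eps_0$ independent of $x$,
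\begin{equation}\label{eqder}
\frac{d}{du}E\varphi\{\tL(x)\}=\sum_iE\big[\varphi\{\tL(x^i+Ze_i)\}-\varphi\{\tL(x^i+\eps_0e_i)\}\big].
\end{equation}
Write $\tL(x^i+ye_i)=\tL(x^i)+yB_i+\rho_i(y)$, where $B_i=\partial_iN(x^i)/s$. Since $\|\partial_iN(x^i)-\partial_iN(x)\|_4\le CA_{ii}$, Lemma \ref{lem2} gives $\sum_iEB_i^2=O(1)$ and $\sum_iEB_i^4=o(1)$. So, $\sum_iE|B_i|^3=o(1)$.

Let $y=Z$ or $y=\eps_0$. By \eqref{eqf}, $s\rho_i(y)$ differs from $y^2\{H_{ii}(x)-\kappa A_{ii}\}/2$ by a variable whose $L_2$ norm is at most $C\int|a_i|^3$. For $q=2$, there is no difference. As $\sum_i(\int|a_i|^3)^2\le m\beta$ for $q\ge3$, we get $\sum_iE\rho_i(y)^2=o(1)$.

Now expand $\varphi$ about $\tL(x^i)$, and denote its derivatives there by $\varphi_i'$ and $\varphi_i''$. The increment is
\[
\varphi_i'\{yB_i+\rho_i(y)\}+\tfrac12\varphi_i''y^2B_i^2+O\{|yB_i|^3+|yB_i\rho_i(y)|+\rho_i(y)^2\}.
\]
The expected remainders have sum $o(1)$. The first two moments of $Z$ and $\eps_0$ agree, and so \eqref{eqder} equals $\sum_iE[\varphi_i'\{\rho_i(Z)-\rho_i(\eps_0)\}]+o(1)$.

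For fixed $v$, the function $r\mapsto f(v+\sqrt r)+f(v-\sqrt r)$ has derivative $\frac12\int_{-1}^1f''(v+t\sqrt r)\,dt$, which is nondecreasing because $f''$ is convex. By Jensen's inequality, $Ef(v+a_iZ)\ge Ef(v+a_i\eps_0)$, as in \citet{Whi60}. Hence, $E\{\rho_i(Z)-\rho_i(\eps_0)\mid x\}\ge0$. Since $\varphi_i'\ge0$, the derivative \eqref{eqder} is at least $-o(1)$, uniformly in $u$. Integration over $u$ completes the proof.
\end{proof}

We next show that restoring the term $N_0$ does not lower the upper quantiles in the limit. The normal approximation in the proof follows the idea of the second order Poincar\'e inequality of \citet{Cha09}. We use three known facts about a standard Gaussian vector $g$ with an independent copy $g'$. First, for $C^1$ functions with polynomially bounded gradients,
\[
\mathrm{Cov}\{U_1(g),U_2(g)\}=\int_0^1E\big\langle\nabla U_1(g),\nabla U_2(vg+\sqrt{1-v^2}\,g')\big\rangle\,dv
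\]
\citep{HPS98}. Second, $E|U(g)-EU(g)|\le CE|\nabla U(g)|$ with an absolute constant \citep{Pis86}. Third, if $U$ is convex, then $t\mapsto\Phi^{-1}[P\{U(g)\le t\}]$ is concave \citep{Ehr83}. Equivalently, the quantile of $U(g)$ of order $\Phi(z)$ is a convex function of $z$. The latter property is preserved under weak limits.

\begin{lemma}\label{lem4}
Let $m=o(s)$ and $0<\alpha<1/2$. Every subsequence has a further subsequence along which $\Lambda(g)$ and $\tL(g)$ converge weakly to some $\Lambda_\infty$ and $\tL_\infty$, and $P(\tL_\infty\ge y)\le\alpha$, where $y$ is the $(1-\alpha)$ quantile of $\Lambda_\infty$.
\end{lemma}

\begin{proof}
Since $EH(g)=\kappa A$, the second order Hermite component of $N(g)$ is $\kappa(g^\top Ag-1)/2$. With Lemma \ref{lem2}, this gives $\kappa^2/2\le\Var\,\Lambda(g)\le C$. It also shows that $N_0(g)$ is the orthogonal projection of $N(g)$ on the span of the $g_i^2-1$. So, $\Var\,\tL(g)\le\Var\,\Lambda(g)$.

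Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. We may assume that $\lambda_1/s\to\lambda_*$. Put $J=0$ if $\lambda_*=0$, and $J=\lfloor(s/m)^{1/2}\rfloor$ otherwise. Then $J<n$, $\lambda_{J+1}=o(s)$ and $Jm^2=o(s^2)$. Let $P_1$ be the projection on the first $J$ eigenvectors, $P_2=I-P_1$ and $\xi=P_1g$. Define $F_n=E\{\Lambda(g)\mid\xi\}$, which is a convex function of $\xi$. The variance of $E\{N_0(g)\mid\xi\}$ is at most $\kappa^2Jm^2/2$. So, $E\{\tL(g)\mid\xi\}-F_n\to0$ in $L_2$.

We first show that the remaining parts are asymptotically normal and independent of $F_n$. Let $U$ be $\Lambda$ or $\tL$, and put $\overline U=U(g)-E\{U(g)\mid\xi\}$. We have $E|\nabla U|^2\le C$. Also, $\|HP_2\|_{op}^2\le\|H\|_{op}\|P_2HP_2\|_{op}$, and for every $r>0$,
\[
\|P_2HP_2\|_{op}\le r\lambda_{J+1}+\Big\|\int aa^\top\{f''(Y)-r\}_+\Big\|_{HS}.
\]
Using \eqref{eqHS}, and letting first $n$ and then $r$ tend to infinity, we get $E\|HP_2\|_{op}^2=o(s^2)$. As $\|\nabla^2N_0\|_{op}\le\kappa m$, it follows that $E\|(\nabla^2U)P_2\|_{op}^2\to0$. Define
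\[
\Gamma=\int_0^1\langle P_2\nabla U(g),P_2\nabla U(g^v)\rangle\,dv,\qquad g^v=P_1g+P_2(vg+\sqrt{1-v^2}\,g').
\]
The linear maps taking $(g,g')$ to $g$ and to $g^v$ are contractions, and $g^v$ is standard Gaussian. By the second fact and the Cauchy--Schwarz inequality,
\[
E|\Gamma-E\Gamma|\le C\big\{E\|(\nabla^2U)P_2\|_{op}^2\,E|\nabla U|^2\big\}^{1/2}\to0 .
\]
The first fact, applied conditionally on $\xi$, gives $E\{\overline U\chi(\overline U)\mid\xi\}=E\{\Gamma\chi'(\overline U)\mid\xi\}$ for $\chi$ with a bounded continuous derivative. In particular, $E\Gamma=\Var\,\overline U$. For fixed $u_0$, the function $\phi(u)=E\exp(\mathrm{i}u_0F_n+\mathrm{i}u\overline U)$ therefore satisfies $|\phi'(u)+u\phi(u)\Var\,\overline U|\le|u|\,E|\Gamma-E\Gamma|$. So, $\phi(u)=\phi(0)\exp(-u^2\Var\,\overline U/2)+o(1)$. Along a subsequence, $F_n$ has a weak limit $F$, and
\[
\Lambda_\infty\stackrel{d}{=}F+\tau Z,\qquad \tL_\infty\stackrel{d}{=}F+\widetilde\tau Z
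\]
with $Z$ independent of $F$. The comparison of variances at the start of the proof gives $\widetilde\tau\le\tau$.

Let $z=\Phi^{-1}(1-\alpha)>0$. If $\lambda_*=0$, then $F=0$, $\tau>0$ and $y=\tau z$, and the assertion follows.

Suppose now that $\lambda_*>0$. We claim that $F$ has no atoms. Let $e$ be the first unit eigenvector of $A$, and let $d\nu=\langle a,e\rangle^2d\mu/\lambda_1$, which is a probability measure. Convexity of $f''$ gives $f(u+v)+f(u-v)-2f(u)\ge v^2f''(u)$. So, for $h>0$,
\begin{equation}\label{eqsd}
F_n(\xi+he)+F_n(\xi-he)-2F_n(\xi)\ge h^2\frac{\lambda_1}{s}V,\qquad V=E\Big\{\int f''(Y)\,d\nu\Bigm|\xi\Big\}.
\end{equation}
The variable $V$ is an average of variables distributed as $f''(Z)$. When $V\le\eta$, at least half of the averaged mass lies on values not exceeding $2\eta$. Hence, $P(V\le\eta)\le2P\{f''(Z)\le2\eta\}$.

Fix $y_0$. By convexity, the set $\{|F_n-y_0|\le h^3\}$ meets each line parallel to $e$ in at most two intervals. The probability that it contains $\xi$ but not both of $\xi\pm he$ is thus at most $4h$. If it contains all three points, the left side of \eqref{eqsd} is at most $4h^3$. So,
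\[
P(|F_n-y_0|\le h^3)\le4h+2P\{f''(Z)\le8hs/\lambda_1\}.
\]
Letting $n\to\infty$ and then $h\to0$ proves the claim.

Consequently, $\tL_\infty$ has no atoms. It is the weak limit of $F_n+\widetilde\tau Z$, and so the third fact shows that it is distributed as $\psi(Z_1)$ for a convex nondecreasing $\psi$. Thus, $P\{\tL_\infty\ge\psi(z)\}=\alpha$. Let $\psi(z)+k(\cdot-z)$, $k\ge0$, be a supporting line of $\psi$, and let $\sigma^2=\tau^2-\widetilde\tau^2$. Then $\Lambda_\infty$ is distributed as $\psi(Z_1)+\sigma Z_2\ge\psi(z)-kz+kZ_1+\sigma Z_2$. Therefore, $y\ge\psi(z)+\{(k^2+\sigma^2)^{1/2}-k\}z\ge\psi(z)$.
\end{proof}

\subsection{Asymptotic sizes of the tests}

We need one more known result. \citet[Thm. 1]{Jak25} proved that for $q\ge3$, there is $c>0$ depending only on $q$ such that $E|\langle a,\eps\rangle|^q\le E|Z|^q-c\sum_ia_i^4$ for every unit vector $a$. Integrating this, we get
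\begin{equation}\label{eqJ}
EN(\eps)\le EN(g)-c\beta .
\end{equation}

\begin{theorem}\label{thm1}
Let $\X$ be a nonzero separable $L_p$ space with $p=2$ or $6/5<p\le3/2$, and let $0<\alpha<1/2$. Then, for either test, $\alpha_n(\X)\to\alpha$. Further, the rejection probability is at most $\alpha+o(1)$ uniformly over all independent, not necessarily identically distributed, symmetric $\bW_1,\ldots,\bW_n$ with $P(\bW_i={\bf 0})=0$.
\end{theorem}

\begin{proof}
It is enough to take arbitrary nonzero $\bw_1,\ldots,\bw_n$ for each $n$, and to bound the upper limit of the rejection probability for $\bW_i=\eps_i\bw_i$. Let $\bv_i$ and $\bu_{ij}$ be as in Lemma \ref{lem1}. These are functions in $L_q(\mu_0)$ for some measure $\mu_0$. On the set where $\varsigma=(\sum_i\bv_i^2)^{1/2}$ is positive, define
\[
\delta=\|\varsigma\|^{-1},\qquad d\mu=\delta^q\varsigma^q\,d\mu_0,\qquad a_i=\bv_i/\varsigma,\qquad b_{ij}=\bu_{ij}/\varsigma .
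\]
Then $\mu$ is a probability measure, $|a|=1$ and $\delta^q\|\bT\|^q=N(\eps)$. The norms of $a_i$ and $b_{ij}$ in $L_q(\mu)$, and hence in $L_2(\mu)$, are at most $\delta$ and $4\delta$. So, we can take $m=\delta^2$.

We first verify that
\begin{equation}\label{eqkey}
m=o(s+\beta).
\end{equation}
Lemma \ref{lem1} gives $cn\delta^q\le\int\sum_i|a_i|^q$. Recall that $n^{1/2}s\ge1$. If $q=2$, then $m\le C/n=o(s)$. If $3\le q<4$, H\"older's and Jensen's inequalities bound the integral by $\beta^{(q-2)/2}$, and
\[
m\le Cn^{-2/q}\beta^{1-2/q}\le Cn^{-1/q}s^{2/q}\beta^{1-2/q}\le Cn^{-1/q}(s+\beta).
\]
If $q\ge4$, the integral is at most $\beta$, and
\[
m\le Cn^{-2/q}\beta^{2/q}(n^{1/2}s)^{1-2/q}\le Cn^{1/2-3/q}(s+\beta).
\]
Since $q<6$, this proves \eqref{eqkey}.

We next bound the critical value from below. Realize $\bG$ as in \eqref{eqG}. Restricting it to $\{\varsigma>0\}$ and using the convexity of $f$, we get
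\[
\delta^q\|\bG\|^q\ge\{1+O(n^{-1})\}\{N(g)+\Delta\},\qquad \Delta=\frac1{n-\iota}\sum_{i\ne j}g_i\eps_i\eps_jU_{ij},
\]
where $U_{ij}=\int f'(\langle a,g\rangle)b_{ij}$. The variable $U_{ij}$ has mean zero, and $|\nabla U_{ij}|^2\le s\int f''(\langle a,g\rangle)^2b_{ij}^2$ by \eqref{eqCS}. So, \eqref{eqP} gives $\|U_{ij}\|_4^2\le Csm$. Taking the expectation over $\eps$ first, we obtain $E\Delta^2\le Cn^{-2}\sum_{i\ne j}E(g_i^2U_{ij}^2)\le Csm$. Since $EN(g)=E|Z|^q$ and $n^{-1}=o(s)$, \eqref{eqkey} yields
\begin{equation}\label{eqcrit}
\delta^q\|\bG\|^q\ge N(g)-o_P(s+\beta).
\end{equation}
By Markov's inequality, the error term is also negligible conditionally on $\eps$, with probability tending to one. Let $\hat c$ be the conditional $(1-\alpha)$ quantile of $\delta^q\|\bG\|^q$. The test rejects when $N(\eps)>\hat c$. Passing to subsequences, we need to consider only two cases.

Suppose that $\beta/s\to\infty$. By Lemma \ref{lem2}(a), both $N(\eps)$ and $N(g)$ are within $o_P(\beta)$ of their means. So, $\hat c\ge EN(g)-o_P(\beta)$ by \eqref{eqcrit}, while $N(\eps)\le EN(g)-c\beta+o_P(\beta)$ by \eqref{eqJ}. The rejection probability tends to zero.

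Suppose that $\beta=O(s)$. Then $m=o(s)$. Take a subsequence and $y$ as in Lemma \ref{lem4}, and fix $\eta>0$. As $P(\Lambda_\infty\le y-\eta/2)<1-\alpha$, \eqref{eqcrit} shows that $\{\hat c-EN(g)\}/s>y-\eta$ with probability tending to one. By Lemma \ref{lem3}, the upper limit of the rejection probability is at most
\[
\limsup_nP\{\Lambda(\eps)>y-\eta\}\le P(\tL_\infty\ge y-2\eta).
\]
Letting $\eta\to0$ and using Lemma \ref{lem4} completes the proof.
\end{proof}

The constants in this proof do not depend on the measure $\mu_0$. So, the conclusion also holds for data in $\ell_p^d$, with $d$ growing at any rate.

\section{Spaces in which the level is exceeded}\label{sec4}

The same examples will work for both tests. The reason is that when the norms of the observations are widely spread, the signed-rank statistic becomes a weighted sign statistic. Put $c_j=1$ for the sign test and $c_j=(j-1)/(n-1)$ for the signed-rank test. Let $\omega$ be the constant $1$ in the first case and a uniform variable on $[0,1]$ in the second.

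\begin{lemma}\label{lem5}
Let $\X$ be $L_p[0,1]$ or $\ell_p^M$, $1<p<\infty$. Let $\bV$ be a symmetric random unit vector in $\X^*$ with finitely many values, and call a symmetric, possibly empty, set of these values special. Arrange $n$ independent copies of $\bV$ as $\bV_1,\ldots,\bV_n$, in random order subject to the special ones being last. Then $\alpha_n(\X)$ is at least the probability that $\|\bT\|$ exceeds the conditional $(1-\alpha)$ quantile of $\|\bG\|$, where now
\[
\bT=\sum_jc_j\bV_j,\qquad \bG=\sum_j\zeta_j\bV_j,\qquad \zeta_j=c_jg_j+d_j,\qquad d=Bg .
\]
Here, $B$ is a nonrandom matrix whose entries are bounded by an absolute constant times $1/n$.
\end{lemma}

\begin{proof}
Let $\bx(\bV)$ be the unit vector in $\X$ with spatial sign $\bV$. Given $\bV$, let $U$ be uniform on $[1,2]$ if $\bV$ is special, and on $[0,1]$ otherwise. For $r>1$, the distribution of $\bW=r^U\bx(\bV)$ is symmetric and nonatomic. Label the sample in increasing order of $U$. For the sign test, $\bR_i=\bV_i$ and $\zeta_j=\{n/(n-1)\}^{1/2}(g_j-\overline g)$.

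For the signed-rank test, let $r\to\infty$ with $n$ fixed. The map $\bS$ is norm continuous away from zero. So, $\bS_{\bW_i+\bW_j}\to\bV_{\max(i,j)}$ almost surely, and $\bR_i\to c_i\bV_i+(n-1)^{-1}\sum_{j>i}\bV_j$. These limits give the stated $\bT$ and $\bG$ with
\[
\zeta_j=\Big(\frac n{n-1}\Big)^{1/2}\Big(c_jg_j+\frac1{n-1}\sum_{i<j}g_i-2c_j\overline g\Big).
\]
The norm of a centered Gaussian vector is either zero or has a strictly increasing distribution function on $(0,\infty)$. Hence, the critical value is continuous in the $\bR_i$'s, and the rejection region is open. Fatou's lemma completes the proof.
\end{proof}

Each $d_j$ is centered Gaussian with variance $O(1/n)$. Below, $|\cdot|_q$ is the $\ell_q$ norm, and $z=\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}\label{thm2}
Let $\X=L_p[0,1]$ and $0<\alpha<1$. The following hold for either test.\\
(a) If $2<p<\infty$, then $\alpha_n(\X)\to1$.\\
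(b) If $3/2<p<2$, there is $\rho\in(0,1)$, not depending on $\alpha$, such that $\liminf_n\alpha_n(\X)\ge2\{1-\Phi(\rho z)\}>\alpha$.\\
(c) If $1<p\le6/5$, then $\liminf_n\alpha_n(\X)>\alpha$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lem5}. Note that $L_q[0,1]$ contains $\ell_q^M$ isometrically, and that multiplying all the $\bV_j$'s by a common constant does not change the decision.

(a) Here, $q<2$. Let $M=n^3$, and let $\bV$ be uniform on $\{\pm e_1,\ldots,\pm e_M\}\subset\ell_q^M$. With probability at least $1-1/n$, the $\bV_j$'s have disjoint supports. Then $\|\bT\|=|(c_j)|_q$ and $\|\bG\|=|\zeta|_q$. Uniformly in $q\in[1,2]$, the sum $\sum_jc_j^q$ is of exact order $n$, the variance of $\sum_jc_j^q|g_j|^q$ is $O(n)$, and $|d|_q=O_P(n^{1/q-1/2})$. Together with H\"older's inequality, these give
\begin{equation}\label{eqa}
\|\bG\|/\|\bT\|\le\|Z\|_q+O_P(n^{-1/2})\le(2/\pi)^{1/q-1/2}+O_P(n^{-1/2}).
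\end{equation}
So, for all large $n$, the test rejects whenever the supports are disjoint.

(b) Here, $2<q<3$. Let $\Pi$ be Poisson with mean $\theta$, and let the $\omega_l$'s be copies of $\omega$. With all variables independent, define
\[
h_\eps(x)=E\Big|x+\sum_{l\le\Pi}\omega_l\eps_l\Big|^q,\qquad h_g(x)=E\Big|x+\sum_{l\le\Pi}\omega_lg_l\Big|^q .
\]
Both functions are even and strictly convex. By Taylor's formula, as $x\to\infty$,
\[
E|x+\omega\eps_1|^q-E|x+\omega g_1|^q=\frac{q(q-1)(q-2)(3-q)}{12}E(\omega^4)\,x^{q-4}\{1+o(1)\}.
\]
Fix $x_0>0$ at which this difference is positive. Then $h_\eps(x_0)-h_g(x_0)$ is $\theta$ times this difference plus $O(\theta^2)$. So, we can fix $\theta>0$ and $\rho\in(0,1)$ with $h_\eps(\rho x_0)>h_g(x_0)$.

Let $M=\lceil n/\theta\rceil$ and $\gamma=x_0/(z\|\omega\|_2)$. Take $\bV_j$ proportional to $\eps_j(\gamma n^{-1/2}{\bf 1}+e_{l_j})\in\ell_q^M$, where ${\bf 1}=(1,\ldots,1)$ and $l_j$ is uniform on $\{1,\ldots,M\}$. These vectors have a common norm. Dropping the normalization, we have
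\[
\frac{\|\bT\|^q}{M}=\frac1M\sum_{l=1}^M\Big|\gamma n^{-1/2}\sum_jc_j\eps_j+Y_l\Big|^q,\qquad Y_l=\sum_{j:\,l_j=l}c_j\eps_j .
\]
The $Y_l$'s are exchangeable, and each of their moments is bounded in $n$. Also, $(Y_1,Y_2)$ converges weakly to a pair of independent copies of $\sum_{l\le\Pi}\omega_l\eps_l$. By Chebyshev's inequality, $M^{-1}\sum_l|x+Y_l|^q\to h_\eps(x)$ in probability. The convergence is locally uniform in $x$ by convexity. So, $\|\bT\|^q/M$ converges weakly to $h_\eps(x_0Z/z)$.

For $\bG$, the terms involving $d$ are negligible. Indeed, $n^{-1/2}\sum_j\eps_jd_j=O_P(n^{-1/2})$ and $M^{-1}\sum_l|\sum_{j:\,l_j=l}\eps_jd_j|^q=O_P(n^{-q/2})$. The same argument as above then gives
\[
\|\bG\|^q/M=h_g\Big(\gamma n^{-1/2}\sum_jc_j\eps_jg_j\Big)+o_P(1).
\]
Given the data, the argument of $h_g$ is centered Gaussian with variance tending to $x_0^2/z^2$. So, the conditional $(1-\alpha)$ quantile of $\|\bG\|^q/M$ tends to $h_g(x_0)$ in probability. The lower limit of the rejection probability is therefore at least $P(|Z|>\rho z)$.

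(c) Here, $q\ge6$. Let $M=n^3$. The space $L_q[0,1]$ contains an isometric copy of $\mathbb{R}^{M+1}\times\mathbb{R}^M$ with the norm $(|x|^q+|y|_q^q)^{1/q}$. To see this, use independent Gaussian functions on one half of the interval and disjoint indicators on the other. Index the first factor by $0,\ldots,M$. Let $r^q=n^{q/4}-1$, and fix $\lambda>0$. Take $\bV$ proportional to
\[
\pm(n^{1/4}e_0,0)\ \mbox{ with probability }\lambda/n,\qquad \pm(e_l,re_l)\ \mbox{ otherwise},
\]
where the sign is fair and $l$ is uniform on $\{1,\ldots,M\}$. All these vectors have norm $n^{1/4}$. The values of the first kind are special. Their number in the sample converges weakly to a Poisson variable $\Pi$ with mean $\lambda$.

Condition on this number being $k$, and on the other $n-k$ indices $l$ being distinct. The latter event has probability tending to one. Without the normalization, for any coefficients $x_j$,
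\begin{gather*}
\Big\|\sum_jx_j\bV_j\Big\|^2=(X_1^{q/2}+X_2)^{2/q},\\
X_1=\sum_{j\le n-k}x_j^2+n^{1/2}\Big(\sum_{j>n-k}\eps_jx_j\Big)^2,\qquad X_2=r^q\sum_{j\le n-k}|x_j|^q .
\end{gather*}
For $x_j=c_j$ as well as for $x_j=\zeta_j$, the ratios $X_1/n$ and $X_2/n^{1+q/4}$ converge in probability to positive constants. So, $X_2/X_1^{q/2}\to0$, and the squared norm is
\[
X_1+(2/q)X_2X_1^{1-q/2}\{1+o_P(1)\}.
\]
The second term is of order $n^{2-q/4}$, which is at most $n^{1/2}$. Further, $\sum_{j\le n-k}\zeta_j^2=\sum_{j\le n-k}c_j^2g_j^2+O_P(1)$, since the difference is a Gaussian quadratic form with coefficients $O(1/n)$. Let $t_n=\sum_{j\le n-k}c_j^2$, and let $\Sigma_k$ denote a sum of $k$ Rademacher signs. As $c_j\to1$ for $j>n-k$, we get the weak limits
\begin{equation}\label{eqc}
\frac{\|\bT\|^2-t_n}{n^{1/2}}\longrightarrow\Sigma_k^2+b_1,\qquad \frac{\|\bG\|^2-t_n}{n^{1/2}}\longrightarrow kZ_1^2+\sigma Z_2+b_2,
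\end{equation}
the second one conditionally on the data. Here, $\sigma^2=2E\omega^4$. The constants $b_1,b_2\ge0$ do not depend on $k$ or $\lambda$, and they vanish if $q>6$.

For large $k$,
\[
P(kZ_1^2+\sigma Z_2>kz^2+k^{1/4})\le P(Z_1^2>z^2+k^{-3/4}/2)+P(\sigma Z_2>k^{1/4}/2)<\alpha .
\]
Put $y_k=zk^{1/2}+k^{-1/5}$. Then $y_k^2>kz^2+k^{1/4}+b_2$ for large $k$. So, there is $k_0$ not depending on $\lambda$ such that
\begin{equation}\label{eqpois}
\liminf_n\alpha_n(\X)\ge\sum_{k\ge k_0}P(\Pi=k)P(|\Sigma_k|>y_k).
\end{equation}

It remains to choose $\lambda$. Let $\psi(u)=u-\lfloor u\rfloor-1/2$. The lattice expansion of \citet{Ess45} for the symmetric binomial distribution states that, uniformly in $y$,
\[
P(\Sigma_k>y)=1-\Phi(yk^{-1/2})+2k^{-1/2}\Phi'(yk^{-1/2})\,\psi\{(y+k)/2\}+o(k^{-1/2}).
\]
Thus, $P(|\Sigma_k|>y_k)=\alpha+4\Phi'(z)k^{-1/2}[\psi\{(y_k+k)/2\}+o(1)]$. Fix $\theta\in\mathbb{R}$, and let $\lambda\to\infty$ through values for which $z\lambda^{1/2}-\theta$ is an even integer. Then $\Pi^{1/2}-\lambda^{1/2}$ converges weakly to $Z/2$. The parity of $\Pi$ is asymptotically uniform and independent of this limit, because the total variation distance between $\Pi$ and $\Pi+1$ tends to zero. Using $\psi(u/2)+\psi\{(u+1)/2\}=\psi(u)$, we find that the right side of \eqref{eqpois} is
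\[
\alpha+2\Phi'(z)\lambda^{-1/2}\{E\psi(\theta+zZ/2)+o(1)\}.
\]
The function $\theta\mapsto E\psi(\theta+zZ/2)$ is continuous and periodic with mean zero. Its first Fourier coefficient is that of $\psi$ multiplied by $\exp(-\pi^2z^2/2)$, and so it is nonzero. Hence, the function is positive at some $\theta$. For this $\theta$ and a large enough $\lambda$, the right side of \eqref{eqpois} exceeds $\alpha$.
\end{proof}

Theorems \ref{thm1} and \ref{thm2} together give the following characterization.

\begin{corollary}
Let $1<p<\infty$ and $0<\alpha<1/2$. For either test, $\alpha_n(L_p[0,1])\to\alpha$ if and only if $p=2$ or $6/5<p\le3/2$.
\end{corollary}

The restriction $\alpha<1/2$ cannot be dropped even for $p=2$. For the sign test and the distribution in part (a), disjoint supports give $\|\bT\|^2=n$, while $\|\bG\|^2$ is distributed as $n\chi^2_{(n-1)}/(n-1)$, whose median is less than $n$. So, the worst case size at any level $\alpha\ge1/2$ tends to one.

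The excess sizes obtained in parts (b) and (c) are small at the usual levels. In part (b), however, the ratio $2\{1-\Phi(\rho z)\}/\alpha$ tends to infinity as $\alpha\to0$. In part (c), the excess is small because the Poisson count averages out the discreteness of $\Sigma_k$. This averaging disappears in the larger model of Theorem \ref{thm1}, where the distributions need not be identical. For $p<6/5$, make exactly the last four observations special, and replace $n^{1/4}$ by $n^{1/4}\log n$ in the construction. With the scaling $n^{1/2}\log^2n$, the limits in \eqref{eqc} become $\Sigma_4^2$ and $4Z_1^2$. Since $16>4(1.96)^2$, both tests at the nominal $5\%$ level then have a worst case size of at least $1/8-o(1)$.

\subsection{Small perturbations of the Hilbert norm}

Part (a) of Theorem \ref{thm2} concerns spaces whose duals are not of type $2$, and these are not covered by \citet{CC14}. Their Theorem 1 assumes that $\X$ is smooth, and that $\X^*$ is separable, is of type $2$, and is $r$-uniformly smooth for some $r\in(4/3,2]$. They define the last property by a martingale inequality. So, all their conditions on $\X^*$ hold for every space isomorphic to $\ell_2$. The next theorem shows that the complete loss of level also occurs within this class.

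\begin{theorem}\label{thm3}
For every $\eta\in(0,1)$, there is a smooth norm on $\ell_2$ with $e^{-\eta}|x|\le\|x\|\le|x|$ such that, in the resulting space $\X$, we have $\alpha_n(\X)\to1$ for both tests and every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
For $n\ge3$, define $p_n\in(2,\infty)$ by $1/p_n=1/2-\eta/(3\log n)$, and let $q_n$ be the conjugate exponent. Let $\X$ be the $\ell_2$ sum of the spaces $\ell_{p_n}^{n^3}$. On the $n$th block, $e^{-\eta}|x|\le|x|_{p_n}\le|x|$, which gives the bounds on the norm. The dual space is the $\ell_2$ sum of the strictly convex spaces $\ell_{q_n}^{n^3}$. It is strictly convex, and so $\X$ is smooth.

The spatial signs of vectors in one block are the same as those computed within that block. So, $\alpha_n(\X)\ge\alpha_n(\ell_{p_n}^{n^3})$. The bound \eqref{eqa} is uniform in $q$, and $n^{1/2}(1/q_n-1/2)\to\infty$. Hence, the proof of Theorem \ref{thm2}(a) gives $\alpha_n(\X)\ge1-1/n$ for all large $n$.
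\end{proof}

\section*{Concluding remarks}

We have determined the spaces $L_p[0,1]$ in which the Gaussian critical values of the spatial sign and signed-rank tests are asymptotically valid uniformly over symmetric nonatomic distributions, at levels below $1/2$. The answer is the same for the two tests. The null limit theorems of \citet{CC14} hold for all $1<p\le2$, but the statement about sizes can be made uniform only for $p=2$ and $6/5<p\le3/2$. The unfavourable distributions are bounded and finite dimensional, and they change with the sample size. So, our examples do not conflict with those limit theorems, and moment assumptions would not exclude them. We have not found the exact limits of the worst case sizes for $1<p\le6/5$ and $3/2<p<2$.

The failures are due to the critical values and not to the statistics. The identity $\bT=\sum_i\eps_i\bv_i$ holds in every smooth Banach space. Under symmetry, the conditional $(1-\alpha)$ quantile of $\|\sum_i\eps_i\bv_i\|$ therefore gives a test of level $\alpha$ for every $n$, as is well known in finite dimensions. Simulating this quantile needs only random signs in place of Gaussian multipliers, and our results favour doing so when the norm is not known to be among the admissible ones.

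\end{document}
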